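# ARCHETYPAL ANALYSIS OF NOISY DATA: FROM K-MEANS TO PCA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Archetypal analysis (AA) is used to find the pure profiles of which observations are mixtures, and it is often placed between K-means and principal component analysis (PCA). We determine when it finds the profiles and what it finds otherwise. For $N$ mixtures of $K$ profiles, observed in $M$ dimensions with Gaussian noise of variance $\sigma^2$, we prove that the global minimizers of AA converge to the profiles if and only if $\sigma^2\big(M/N+\log(e+N/M)\big)\to0$. AA thus fails both with too few and with too many observations. With too few, it becomes K-means. With too many, its reconstruction becomes that of PCA, and its archetypes overshoot by $\sigma\sqrt{2\log(N/M)}$ until they form a regular simplex, whatever the true profiles are. Finally, we show that after one number is added to the diagonal of the Gram matrix, AA recovers the mixing weights whenever any method can.

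## 1. INTRODUCTION

Many data sets consist of mixtures. A voxel in a brain scan contains several types of tissue, a pixel in a spectral image several materials, and a document several topics. A standard description of such data is

$$x_n=\sum_{k=1}^K v_k\,s^*_{k,n}+\sigma g_n,\qquad g_n\sim\mathcal N(0,I_M),\qquad n=1,\dots,N, \tag{1.1}$$

with unknown profiles $v_k$ and non-negative weights that sum to one. PCA looks for the subspace that holds the profiles. K-means looks for averages of groups of observations. Archetypal analysis, introduced by Cutler and Breiman [1], looks for the corners of the data.

Mørup and Hansen [2] proposed AA for machine learning as a model intermediate between low rank approximation and clustering. On tomography data it found pure tissue profiles that the other methods missed. This raises the question of when AA finds the $v_k$ in (1.1). The recent survey [3] still notes that there is no guarantee of identifying the pure forms.

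Existing theory does not answer this question. Osting et al. [4] prove that, in fixed dimension and for bounded data, AA converges to its population version. For unbounded data they modify the objective. The recovery bounds of Javadi and Montanari [5] and Gillis and Vavasis [6] concern other estimators, and require every noise vector, here of length about $\sigma\sqrt M$, to be short. Bhattacharyya and Kannan [7] need only a bound on the spectral norm of the noise, but they too study a different algorithm. Jin et al. [8] address an outward bias of the successive projection algorithm.

In this paper we study the estimator of [1, 2] itself, with $M$ and $\sigma$ arbitrary functions of $N$. We prove the following properties.

- AA is consistent in a window of sample sizes, which we determine exactly (Theorem 1).
- For $N\ll M$, noise acts as a penalty that drives AA to K-means (Theorem 2).
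- For $N\gg M$, AA solves a maximum margin problem in the principal subspace, and more data increase its error (Theorem 3).
- Kernel-AA with a shifted diagonal recovers the weights throughout the range in which recovery is possible (Theorem 4).

Several ingredients have earlier sources. That high dimensional noise adds nearly a multiple of the identity to the Gram matrix is the theme of [9], and correcting the diagonal is a known device in clustering [10]. Partitions were characterized as stochastic projection matrices in [11]. The quantity $\|I-CS\|_F$ was used in [12] to explain the sparsity of convex NMF. The radius $\sqrt{\log(N/M)}$ of a ball inside a Gaussian polytope goes back to Gluskin [13].

## 2. THE PRINCIPAL CONVEX HULL OF NOISY DATA

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, $\|\cdot\|_*$ for the nuclear norm, and $\|Z\|_N=\|Z\|_F/\sqrt N$. Let $R(A,S)=\|X-AS\|_N^2$. AA solves

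$$\min_{C,S}\ R(XC,S),\qquad C\in\mathbb R^{N\times K},\ S\in\mathbb R^{K\times N}\ \text{ non-negative with unit column sums.}$$

For a closed convex set $Q$, let $R(Q)$ be the mean squared distance from the data to $Q$. Put $R(A)=R(\operatorname{conv}A)=\min_SR(A,S)$. A global minimizer $(\hat C,\hat S)$ gives the archetypes $\hat A=X\hat C$ and the principal convex hull $\hat Q=\operatorname{conv}\hat A$. The columns of $C$ are denoted $c_k$ and the rows of $S$ are denoted $s^k$.

Fix $K\ge2$ and let $d=K-1$. Fix affinely independent profiles $V=(v_1,\dots,v_K)$ spanning a simplex $T$, which is placed isometrically in $\mathbb R^M$, $M\ge d$. The columns $s_n^*$ of $S^*$ are i.i.d. and independent of the noise. Their law is fixed, and we assume only that its support contains the $K$ corners of the probability simplex. Then $\Omega=\mathbb E\,s_n^*s_n^{*\top}$ is positive definite. Let $p_k=\Pr(s^*_{k,n}=1)$, which may be zero.

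Write $X=Y+\sigma G$ with $Y=VS^*$. AA commutes with rigid motions, so we assume that $T$ lies in the space $E_0=\mathbb R^d$ of the first $d$ coordinates, with the origin in its relative interior. The symbols $\parallel$ and $\perp$ mark the first $d$ and the last $m=M-d$ coordinates. We write $B$ for the unit ball of $E_0$, $h_Q$ for the support function of $Q$, and $d_H$ for the Hausdorff distance. The error of a set of archetypes is

$$\operatorname{err}(A)=\min_{\text{permutations }\pi}\ \max_k|a_{\pi(k)}-v_k| .$$

Two numbers govern the behavior of AA:

$$\tau=\sigma^2M/N,\qquad \rho=\sigma\sqrt{2L},\qquad\text{where } L=\log(e+N/M).$$

Table 1 summarizes the results. When $\sigma\to0$, every sequence of problems has a subsequence that falls in one of its columns.

| $\tau\to\infty$ | $\tau\to\tau_0>0$ | $\tau,\rho\to0$ | $\rho\to\rho_0>0$ | $\rho\to\infty$ |
|---|---|---|---|---|
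| K-means | noiseless AA, penalized toward K-means | the true profiles | maximum margin simplex in $T+\rho_0B$ | PCA, with a regular simplex of radius $\rho$ |

**Table 1.** What AA returns when $\sigma\to0$. The sample size increases from left to right.

All limits are taken as $N\to\infty$, and random quantities converge in probability. "Whp" means with probability tending to one. Statements about minimizers hold for all global minimizers simultaneously. Unless stated otherwise, constants in $\lesssim$ depend only on $V$ and the law of the weights.

We use the following fact [14, Theorem II.13]. If $Z$ is an $i\times j$ standard Gaussian matrix, then with probability at least $1-2e^{-t^2/2}$,

$$(\sqrt i-\sqrt j-t)|w|\le|Zw|\le(\sqrt i+\sqrt j+t)|w|\quad\text{for all }w\in\mathbb R^j. \tag{2.1}$$

Put $\kappa=\|X-Y\|/\sqrt N$. Taking $t=\sqrt N$, and noting that $Y^\top G$ involves only $G_\parallel$, we have whp

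$$\kappa\lesssim\sigma+\sqrt\tau,\qquad \|X^\top X-Y^\top Y-\sigma^2MI\|\lesssim N\big(\sigma+\sigma^2+\sigma^2\sqrt{M/N}\big). \tag{2.2}$$

### 2.1. Geometry of the feasible set

The first lemma is deterministic and holds for any noise matrix $X-Y$.

**Lemma 1.**

*(a) If $Z,Z'$ have rank at most $K$ and $\|X-Z\|_N\le\|X-Z'\|_N$, then $\|Z-Y\|_N\le\|Z'-Y\|_N+\sqrt{8K}\,\kappa$.*

*(b) If $\operatorname{err}(A)\le\eta$, then $|R(A)-R(V)|\lesssim\eta(\kappa+\eta)$.*

*(c) If $A$ has $K$ columns and $\eta=d_H(\operatorname{conv}A,T)$ is small enough, then $\operatorname{err}(A)\lesssim\eta$.*

*(d) For a $d$-dimensional affine space $E$ let $\Delta(E)=\max_k\operatorname{dist}(v_k,E)$. If $\Delta(E)$ is small enough, then $|a^\perp|\lesssim\Delta(E)\,(1+\operatorname{dist}(a^\parallel,T))$ for all $a\in E$.*

*Proof.* (a) Let $z=\|Z-Y\|_N$ and $z'=\|Z'-Y\|_N$. Since $Z-Y$ has rank at most $2K$, we have $|\langle X-Y,Z-Y\rangle|/N\le\sqrt{2K}\kappa z$, and likewise for $Z'$. Expanding the squares gives $z^2-z'^2\le\sqrt{8K}\kappa(z+z')$.

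(b) Relabel $A$ to match $V$, and let $S$ be optimal for $A$ or for $V$. Comparing $S$ with $S^*$ in (a) gives $\|VS-Y\|_N\lesssim\kappa+\eta$. The matrix $Z=(A-V)S$ has rank at most $K$ and $\|Z\|_N\le\eta$. Hence

$$R(A,S)-R(V,S)=\|Z\|_N^2-\tfrac2N\langle (X-Y)+(Y-VS),Z\rangle=O(\eta(\kappa+\eta)).$$

The two choices of $S$ give the two required inequalities.

(c) The $k$th barycentric coordinate of $a^\parallel$ with respect to $T$ is an affine function of $a$. Its maximum over $\operatorname{conv}A$ is at least $1-O(\eta)$ and is attained at a column of $A$. That column is within $\eta$ of $T$, hence within $O(\eta)$ of $v_k$. For small $\eta$, different $k$ give different columns.

(d) Let $w_k\in E$ be nearest to $v_k$. The $w_k^\parallel$ form a small perturbation of a fixed simplex. Thus every $a\in E$ is an affine combination of the $w_k$ with coefficients $O(1+|a^\parallel|)$. Finally $|w_k^\perp|\le\Delta(E)$. □

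The next two lemmas describe $\operatorname{conv}X$ near $E_0$. Single observations overshoot $T$ by as much as $\sigma\sqrt{2\log N}$ along $E_0$. However, a point of the hull that stays near $E_0$ must average about $M$ observations, and this limits its overshoot to about $\rho$.

**Lemma 2.** *There is a random $\xi=O_P(1)$, with $\xi=o_P(1)$ if $N/M\to\infty$, such that whp every $a\in\operatorname{conv}X$ satisfies*

$$\operatorname{dist}(a^\parallel,T)\le\rho+\xi\,(\rho+|a^\perp|).$$

*Proof.* We first use the block argument of [15] to show that whp every probability vector $c$ satisfies

$$|c|\lesssim(\sqrt L+|G_\perp c|)/\sqrt M. \tag{2.3}$$

Let $q=\lfloor bM/L\rfloor$ for a small constant $b>0$. If $q=0$, then (2.3) follows from $|c|\le1$. Otherwise $M\ge L/b$, so $M\to\infty$, $m\ge M/2$ and $q\le m/16$. The number of sets of $\min(q,N)$ columns is at most $\exp\big(bM(2+\log(2e/b))\big)$. Apply (2.1) with $t=\sqrt m/4$ and a union bound. For small $b$, whp all $w$ with at most $q$ non-zero entries satisfy

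$$\tfrac12\sqrt m\,|w|\le|G_\perp w|\le\tfrac32\sqrt m\,|w| .$$

Sort the entries of $c$ in decreasing order and split them into blocks $c^{(0)},c^{(1)},\dots$ of size $q$. Each entry is at most the mean of the preceding block, so $\sum_{j\ge1}|c^{(j)}|\le q^{-1/2}$. Therefore $\frac12\sqrt m|c^{(0)}|\le|G_\perp c|+\frac32\sqrt{m/q}$. This gives $|c|\le2|G_\perp c|/\sqrt m+4/\sqrt q$, which proves (2.3).

Now let $a=Xc$ and $r^2=2L+2\sqrt L$. Since $Yc\in T$,

$$\operatorname{dist}(a^\parallel,T)\le\sigma\sum_nc_n|g_n^\parallel|\le\sigma r+\sigma|c|\Big(\sum_n(|g_n^\parallel|-r)_+^2\Big)^{1/2}.$$

Here $\sigma r\le\rho(1+L^{-1/2})$, and $\sigma|c|\lesssim(\rho+|a^\perp|)/\sqrt M$ by (2.3). Polar coordinates give, for every $r\ge0$,

$$\mathbb E(|g_n^\parallel|-r)_+^2\lesssim(1+r)^de^{-r^2/2}. \tag{2.4}$$

As $N/M\le e^L$, the mean of $M^{-1}\sum_n(|g_n^\parallel|-r)_+^2$ is $O(L^{d/2}e^{-\sqrt L})$. Markov's inequality completes the proof. □

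For the converse we need enough observations within distance $o(\rho)$ of being pure. The following condition suffices:

$$\text{either all }p_k>0,\quad\text{or}\quad\liminf\rho>0. \tag{P}$$

**Lemma 3.** *Assume $N/M\to\infty$ and (P), and fix $0<\theta<\theta'<1$. Whp, every unit vector $u\in\mathbb R^M$ satisfies*

$$\#\{n:\langle u,x_n\rangle\ge h_T(u)+\theta\rho\}\ \ge\ Ne^{-\theta'^2L}.$$

*On this event $\operatorname{conv}X$ contains every point within $\theta\rho$ of $T$, and some archetype is at distance at least $\theta\rho$ from $T$.*

*Proof.* Fix $\theta''\in(\theta,\theta')$. By (P), with probability bounded below, $y_n$ lies within $(\theta''-\theta)\rho$ of a vertex that maximizes $\langle u,\cdot\rangle$. The Gaussian tail then shows that the half-space in the statement has probability at least $e^{-\theta''^2L-o(L)}$, uniformly in $u$.

We apply the relative deviation inequality of Vapnik and Chervonenkis [16, Theorem 5.1]. For a class of sets with growth function $\mathcal S$, it states that with probability at least $1-4\mathcal S(2N)e^{-Nt^2/4}$, every set of probability $p$ contains at least $N(p-t\sqrt p)$ observations. For half-spaces,

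$$\mathcal S(2N)\le\big(2eN/(M+1)\big)^{M+1}\le e^{6ML}.$$

Take $t^2=28ML/N=e^{-L+o(L)}$. The failure probability is at most $4e^{-ML}$, and $t^2=o(p)$ for our half-spaces. This proves the count. The containment follows by comparing support functions.

The last claim uses the boundary argument of [1]. The hull $\hat Q$ is not a single point, since otherwise moving one archetype to a different data point would lower the loss. Suppose all archetypes are closer than $\theta\rho$ to $T$. Then a slight dilation $Q'$ of $\hat Q$ about a relative interior point is feasible. Since $Q'\subset\operatorname{conv}X$, the projection of some observation onto the affine span of $\hat Q$ falls outside $\hat Q$. That observation is strictly closer to $Q'$ than to $\hat Q$, and no observation is farther. This contradicts optimality. □

### 2.2. The window of consistency

**Theorem 1.** *Let $\omega=\sqrt\tau+\rho$.*

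*(a) If $\omega\to0$, then $\operatorname{err}(\hat A)\to0$ and, after relabeling, $\|\hat S-S^*\|_N\to0$.*

*(b) If $\omega\not\to0$, then along a subsequence $\operatorname{err}(\hat A)$ is whp bounded away from zero.*

*(c) If $\omega\to0$ and all $p_k>0$, then both $\operatorname{err}(\hat A)/\omega$ and $\omega/\operatorname{err}(\hat A)$ are $O_P(1)$.*

*Proof. Upper bounds.* Fix $\varepsilon>0$, or $\varepsilon=0$ if all $p_k>0$. The set $\mathcal N_k^\varepsilon=\{n:|y_n-v_k|\le\varepsilon\}$ contains a positive limiting fraction of the observations. Let the $k$th column of $C^\varepsilon$ be uniform on this set. The columns of $XC^\varepsilon$ are within $\varepsilon+O_P(\sqrt\tau)$ of those of $V$. Comparing with $XC^\varepsilon S^*$ in Lemma 1(a) gives, in every regime,

$$\mathcal E:=\|\hat A\hat S-Y\|_N\le\varepsilon+O_P(\sigma+\sqrt\tau). \tag{2.5}$$

Averaging the reconstructions over $\mathcal N_k^\varepsilon$ gives

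$$\operatorname{dist}(v_k,\hat Q)\le\varepsilon+\mathcal E\sqrt{N/|\mathcal N_k^\varepsilon|}. \tag{2.6}$$

Suppose $\omega\to0$. As $\varepsilon$ is arbitrary, (2.5) gives $\mathcal E\to0$, and then (2.6) gives $\eta:=\max_k\operatorname{dist}(v_k,\hat Q)\to0$. If all $p_k>0$, then $\eta=O_P(\omega)$.

Let $\hat E$ be a $d$-dimensional affine space containing $\hat Q$, so that $\Delta(\hat E)\le\eta$. For an archetype $a$ put $t=\operatorname{dist}(a^\parallel,T)$. Lemmas 1(d) and 2 give

$$|a^\perp|\lesssim\Delta(\hat E)(1+t),\qquad t\le\rho+\xi(\rho+|a^\perp|). \tag{2.7}$$

Since $\xi\eta\to0$, these imply $t+|a^\perp|=O_P(\rho+\eta)$. Hence $d_H(\hat Q,T)=O_P(\rho+\eta)$, and Lemma 1(c) gives the same bound for $\operatorname{err}(\hat A)$. After relabeling, $\|V(\hat S-S^*)\|_N\le\operatorname{err}(\hat A)+\mathcal E$. As $V$ is injective on vectors with zero sum, the weights converge.

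*Lower bounds.* By passing to subsequences, it suffices to treat the cases $N/M\to\infty$ and $N/M$ bounded. For (b) we also assume that $\omega$ is bounded below.

In the first case $\omega\le2\rho$ eventually and (P) holds. Lemma 3 gives $\operatorname{err}(\hat A)\ge\rho/2$ whp.

In the second case we let constants depend on $\sup N/M$, so that $\omega\lesssim\sqrt\tau$. We show that whp $\operatorname{err}(\hat A)>b\sqrt\tau$ for a small constant $b$.

Let $\zeta=\frac\sigma N\sum_ng_n^\perp$. This Gaussian vector is independent of $X'=X-\zeta\mathbf 1^\top$, and $|\zeta|^2/\tau\to1$. Write $R'$ for the loss on $X'$. Since $X'_\perp$ has mean zero,

$$R'(V+w\mathbf 1^\top)=R'(V)+|w|^2\qquad\text{for all }w\perp E_0 .$$

Whp $\|X'-Y\|/\sqrt N\lesssim\sqrt\tau$. On this event apply Lemma 1(b) to the data $X'-w\mathbf 1^\top$. For $|w|\le2\sqrt\tau$, every $A$ whose columns are within $b\sqrt\tau$ of those of $V+w\mathbf 1^\top$ satisfies

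$$R'(A)=R'(V)+|w|^2+O(b\tau). \tag{2.8}$$

Let $\mathcal W$ be the set of such $w$ for which some such $A$ is a global AA solution for $X'$. This set is determined by $X'$. If $w,w'\in\mathcal W$, the average of the two solutions is feasible, so its loss is at least their common loss. By (2.8),

$$\big|\tfrac{w+w'}2\big|^2\ge\tfrac{|w|^2+|w'|^2}2-O(b\tau),\qquad\text{that is,}\qquad|w-w'|^2\lesssim b\tau .$$

For small $b$, the set $\mathcal W$ therefore lies in a ball of radius $\sqrt\tau/2$. The Gaussian measure of a ball is largest when the ball is centered. Conditionally on $X'$, the probability that $-\zeta\in\mathcal W$ is thus at most $\Pr(|\zeta|\le\sqrt\tau/2)\to0$. But if $|\zeta|\le2\sqrt\tau$ and some solution for $X$ has error at most $b\sqrt\tau$, then translating it by $-\zeta$ shows that $-\zeta\in\mathcal W$. □

Estimating an unknown translation of $T$ is a Gaussian mean problem, with minimax error of order $\sqrt\tau$ even when $S^*$ is known. Under the hypotheses of (c), AA therefore has the optimal rate whenever $N=O(M)$.

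### 2.3. Few observations: AA and K-means

Call $(C,S)$ a *partition* if the rows of $S$ are the indicators of $K$ non-empty clusters and $c_k$ is uniform on the $k$th cluster. The loss of a partition is its K-means loss. For any feasible pair put $P=CS$ and

$$\Psi(C,S)=\|I-P\|_F^2-(N-K),\qquad J_\tau(C,S)=\|Y-YCS\|_N^2+\tau\,\Psi(C,S).$$

With $q_k=\langle c_k,s^k\rangle\in[0,1]$, expansion gives

$$\Psi=\sum_k\big(|c_k|^2|s^k|^2-q_k^2\big)+\sum_k(1-q_k)^2+\sum_{k\ne l}\langle c_k,c_l\rangle\langle s^k,s^l\rangle. \tag{2.9}$$

Every term is non-negative, and all terms vanish for a partition. The converse holds in a form that is uniform in $N$.

**Lemma 4.** *If $\Psi(C,S)\le\psi^2$ and $\psi$ is smaller than a constant depending on $K$, then some partition $(C^\circ,S^\circ)$ satisfies $\|S-S^\circ\|_N+\|CS-C^\circ S^\circ\|_F\lesssim\sqrt\psi$.*

*Proof.* Fix $k$ and drop the index. By (2.9), $q\ge1-\psi\ge\frac12$, and $c=qs/|s|^2+z$ with $|z||s|\le\psi$. Let $I=\{n:s_n>\frac12\}$ and $w_n=\min(s_n,1-s_n)$. Then

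$$q\,\frac{\langle w,s\rangle}{|s|^2}=\langle w,c\rangle-\langle w,z\rangle\le(1-q)+|s||z|\le2\psi .$$

Hence $|s-\mathbf 1_I|^2=|w|^2\le\langle w,s\rangle\le4\psi|s|^2$.

The sets $I_1,\dots,I_K$ are disjoint. An index in none of them contributes at least $1/K$ to $\sum_k|s^k-\mathbf 1_{I_k}|^2\le4\psi N$, so there are at most $4K\psi N$ such indices. Add them to the largest $I_k$, for which $|s^k|^2\ge|I_k|/4\gtrsim N$.

We obtain a partition with $|s^k-\mathbf 1_{I_k}|\lesssim\sqrt\psi\,|s^k|$ for all $k$, which bounds $S-S^\circ$. In Frobenius norm, $cs^\top$ is within $2\psi$ of $ss^\top/|s|^2$, which is within $O(\sqrt\psi)$ of $\mathbf 1_I\mathbf 1_I^\top/|I|$. Summing over $k$ bounds $CS-C^\circ S^\circ$. □

Thus $J_\tau$ is the AA loss of the noiseless data, plus a penalty that vanishes exactly on partitions.

**Theorem 2.** *Assume $N/M\to0$.*

*(a) There is a random number $R_0$ such that, uniformly over feasible pairs, $R(XC,S)=R_0+J_\tau+o_P(1)(\tau+J_\tau)$. In particular,*

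$$J_\tau(\hat C,\hat S)\le(1+o_P(1))\min J_\tau+o_P(\tau).$$

*(b) If $\tau\to\infty$, there is a partition with $\|\hat S-S^\circ\|_N\to0$ and $\|\hat C\hat S-C^\circ S^\circ\|_F\to0$. Its loss exceeds the optimal K-means loss by $o_P(1+\sigma^2\sqrt{M/N})$.*

*(c) If $\tau\to0$ and all $p_k>0$, then after relabeling $|\hat a_k-v_k|=(1+o_P(1))\sqrt{\tau/p_k}$ for every $k$.*

*Proof.* (a) Since $\operatorname{tr}P\le K$, we have

$$\sum_k|c_k|^2|s^k|^2\le\|P\|_F^2\le K+\Psi. \tag{2.10}$$

Let $D(P)=P+P^\top-PP^\top$. For every symmetric $H$,

$$\operatorname{tr}\big((I-P)^\top H(I-P)\big)=\operatorname{tr}H-\operatorname{tr}(HD(P)),\qquad\|D(P)\|_*\le3(K+\Psi), \tag{2.11}$$

where the inequality follows from $\|D(P)\|_*\le2\sqrt K\|P\|_F+\|P\|_F^2$. By (2.1), $G_\perp^\top G_\perp=M(I+H)$ with $\|H\|\to0$. Therefore

$$R(XC,S)=\|X_\parallel(I-P)\|_N^2+\tau(N-K+\operatorname{tr}H)+\tau\Psi+o_P(\tau)(1+\Psi).$$

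Moreover $\|\sigma G_\parallel(I-P)\|_N^2=O_P(\sigma^2)(1+\Psi)$ and $\sigma^2=o(\tau)$. Replacing $X_\parallel$ by $Y$ thus changes the first term by $o_P(1)(\tau+J_\tau)$.

(b) Every partition has $J_\tau\le(\operatorname{diam}T)^2$. By (a), $\Psi(\hat C,\hat S)\to0$, and Lemma 4 supplies the partition. Let $\hat P=\hat C\hat S$ and $P^\circ=C^\circ S^\circ$.

Write $X^\top X=\sigma^2MI+NH'$. By (2.2), $\|H'\|=O_P(1+\sigma^2\sqrt{M/N})$. By (2.11) and $\Psi\ge0$,

$$R(XC^\circ,S^\circ)-R(X\hat C,\hat S)\le\|H'\|\,\|D(\hat P)-D(P^\circ)\|_* .$$

The last matrix has bounded rank, and its Frobenius norm tends to zero. Since all partitions are feasible, $R(X\hat C,\hat S)$ is at most the optimal K-means loss. This proves (b).

(c) Here $\rho^2=o(\tau)$, so Theorem 1 applies. After relabeling, $\hat a_k-v_k\to0$ and $|\hat s^k|^2/N\to\Omega_{kk}$. The pair $(C^0,S^*)$ reconstructs $Y$ exactly, and $\Psi(C^0,S^*)\to\sum_k\Omega_{kk}/p_k-K$. Put $\mathcal E_0=\|Y-Y\hat C\hat S\|_N$. Then (a) and (2.10) give

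$$\mathcal E_0^2/\tau+\sum_k(\Omega_{kk}+o_P(1))\,N|\hat c_k|^2\le\sum_k\Omega_{kk}/p_k+o_P(1). \tag{2.12}$$

In particular $N|\hat c_k|^2=O_P(1)$, so $|\sigma G_\parallel\hat c_k|=O_P(\sigma)$ and $Y\hat c_k\to v_k$.

As $v_k$ is a vertex, $\hat c_k$ has mass $1-o_P(1)$ on $\mathcal N_k^\varepsilon$ for every fixed $\varepsilon>0$. The Cauchy–Schwarz inequality, followed by $\varepsilon\downarrow0$, gives $N|\hat c_k|^2\ge1/p_k-o_P(1)$. Now (2.12) forces $N|\hat c_k|^2\to1/p_k$ and $\mathcal E_0=o_P(\sqrt\tau)$.

The hull of $Y\hat C$ lies in $T$. As in (2.6), it comes within $O_P(\mathcal E_0)$ of each vertex. Lemma 1(c) gives $|Y\hat c_k-v_k|=o_P(\sqrt\tau)$, so $|\hat a_k^\parallel-v_k|=o_P(\sqrt\tau)$. Finally,

$$|\hat a_k^\perp|^2=(1+o_P(1))\,\sigma^2M|\hat c_k|^2=(1+o_P(1))\,\tau/p_k.\qquad\square$$

The error in (c) equals that of an oracle which is told the pure observations and averages them.

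### 2.4. Many observations: AA and PCA

Define the *margin* of a compact convex set $Q\subset E_0$ by

$$\operatorname{mar}(Q)=\min_{u\in E_0,\ |u|=1}\big(h_Q(u)-h_T(u)\big).$$

For $t\ge0$, the margin is at least $t$ exactly when $Q\supset T+tB$. Let $t^*(\rho)$ be the largest margin of a convex hull of $K$ points of $T+\rho B$. Dilating $T$ shows that $\rho\lesssim t^*(\rho)\le\rho$.

Move each facet of an optimal simplex inward by $\eta\le t^*(\rho)$. The resulting simplex $Q'$ satisfies $Q'+\eta B\subset T+\rho B$, and hence

$$Q'\subset T+(\rho-\eta)B,\qquad\operatorname{mar}(Q')\ge t^*(\rho)-\eta. \tag{2.13}$$

In particular, the increasing function $t^*$ is continuous. Let $X_{\rm PCA}$ be the projection of the data onto the best fitting $d$-dimensional affine space.

**Theorem 3.** *Assume $N/M\to\infty$, $\sigma=O(1)$ and (P).*

*(a) We have*

$$d_H(\hat Q,T)=(1+o_P(1))\rho,\qquad\max_k|\hat a_k^\perp|=o_P(\rho),\qquad\operatorname{mar}(\hat Q^\parallel)\ge t^*(\rho)-o_P(\rho).$$

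*If $\rho\to\rho_0\in(0,\infty)$, then $\hat Q$ approaches the set of simplices of maximum margin in $T+\rho_0B$.*

*(b) $\|\hat A\hat S-X_{\rm PCA}\|_N=o_P(\sigma)$.*

*(c) If $\rho\to\infty$, then $|\hat a_k|/\rho\to1$ and $\langle\hat a_k,\hat a_l\rangle/\rho^2\to-1/d$ for $k\ne l$. Moreover $\|\hat S-\frac1K\mathbf 1\mathbf 1^\top\|_N\to0$.*

*Proof.* Passing to subsequences, assume $t^*(\rho)/\rho\to\beta\in(0,1]$.

*Step 1: an upper bound on the loss.* Fix $0<\theta<\theta'<\beta$. Take $Q'$ from (2.13) with $\eta=(\beta-\theta')\rho/2$. Its margin is eventually at least $\theta'\rho$, and by Lemma 3 it is whp feasible. We have $\operatorname{dist}(x_n^\parallel,Q')\le\sigma(|g_n^\parallel|-\theta'\sqrt{2L})_+$. By (2.4) and Markov's inequality, whp

$$R(\hat Q)\le R(Q')\le R(E_0)+\sigma^2e^{-\theta^2L}. \tag{2.14}$$

*Step 2: the cost of leaving $E_0$.* Let $E$ be any $d$-dimensional affine space and $\Delta=\Delta(E)$. Let $\Pi_E$ be the projection onto $E$, $\Pi$ its linear part, and $\Pi_0$ the projection onto $E_0$. Put $f_k=v_k-\Pi_Ev_k$. Since $(I-\Pi)(v_k-v_l)=f_k-f_l$,

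$$\|\Pi-\Pi_0\|_F^2=2\|(I-\Pi)\Pi_0\|_F^2\lesssim\Delta^2. \tag{2.15}$$

The residual of $x_n$ is $\sum_kf_ks^*_{k,n}+\sigma(I-\Pi)g_n$. With $F=(f_1,\dots,f_K)$ and $\operatorname{tr}\Pi=\operatorname{tr}\Pi_0$, this gives

$$R(E)-R(E_0)=\|FS^*\|_N^2+\frac{2\sigma}N\langle F,GS^{*\top}\rangle+\sigma^2\operatorname{tr}\Big((\Pi_0-\Pi)\big(\tfrac1NGG^\top-I\big)\Big).$$

Whp the first term is $\gtrsim\Delta^2$, because $S^*S^{*\top}/N\to\Omega$. Both $\|GS^{*\top}\|_F/N$ and $\|GG^\top/N-I\|$ are $O_P(\sqrt{M/N})$. As $\sigma$ is bounded, the other two terms are $O_P(\sqrt\tau)\Delta$. Hence, for a constant $b>0$ and uniformly in $E$,

$$R(E)-R(E_0)\ge b\,\Delta(E)^2-O_P(\tau). \tag{2.16}$$

*Step 3: location of the archetypes.* Let $\hat E\supset\hat Q$ be a $d$-dimensional affine space. By Pythagoras, $R(\hat Q)=R(\hat E)+W$, where $W=\|\Pi_{\hat E}X-\hat A\hat S\|_N^2$. Combine (2.14), (2.16) and $\tau=O(\sigma^2e^{-L})$. Since $\theta$ was arbitrary, for every fixed $\theta\in(0,\beta)$ we have whp

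$$\Delta(\hat E)^2+W\le\sigma^2e^{-\theta^2L}. \tag{2.17}$$

Thus $\Delta(\hat E)$ is both $o_P(1)$ and $o_P(\rho)$. The inequalities (2.7) apply, now with $\xi\to0$. They give

$$\operatorname{dist}(\hat a_k^\parallel,T)\le(1+o_P(1))\rho,\qquad|\hat a_k^\perp|=o_P(\rho).$$

*Step 4: the margin.* Fix $0<\theta_1<\theta_2<\theta_3<\beta$. Suppose a unit vector $u$ parallel to $\hat E$ has $h_{\hat Q}(u)\le h_T(u)+\theta_1\rho$. Since $\langle u,\Pi_{\hat E}x_n\rangle=\langle u,x_n\rangle$, Lemma 3 gives

$$W\ge(\theta_2-\theta_1)^2\rho^2e^{-\theta_3^2L}.$$

This contradicts (2.17) with $\theta\in(\theta_3,\beta)$. So $h_{\hat Q}(u)\ge h_T(u)+(\beta-o_P(1))\rho$ for all such $u$.

By (2.15), each unit vector of $E_0$ is within $O(\Delta(\hat E))$ of such a $u$. Passing between them changes the support functions by $O_P(\Delta(\hat E)(1+\rho))=o_P(\rho)$. This proves the margin bound.

In particular $T\subset\hat Q^\parallel$ whp, so Step 3 gives $d_H(\hat Q,T)\le(1+o_P(1))\rho$. Lemma 3 gives the reverse inequality. The assertion for $\rho\to\rho_0$ follows by compactness and the continuity of $t^*$. This proves (a).

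*Step 5: PCA.* For any $E$ we have $\operatorname{dist}(0,E)\le\Delta(E)$. Together with (2.15) and $\|X\|=O_P(\sqrt N)$, this gives $\|\Pi_EX-\Pi_0X\|_N=O_P(\Delta(E))$. The PCA space minimizes $R(E)$, so by (2.16) it has $\Delta^2=O_P(\tau)=o_P(\sigma^2)$. Now (2.17) proves (b).

*Step 6: the regular simplex.* Let $\rho\to\infty$. A regular simplex inscribed in $\rho B$ has margin $\rho/d-O(1)$, so $\beta\ge1/d$. By (a) and compactness, it suffices to identify the simplices in $B$ that contain $\frac1dB$.

Let such a simplex have vertices $a_k$. Let the facet opposite $a_k$ have outer unit normal $u_k$ and distance $b_k\ge1/d$ from the origin. The $k$th barycentric coordinate of the origin is

$$\frac{b_k}{b_k-\langle u_k,a_k\rangle}\ge\frac{b_k}{b_k+1}\ge\frac1K .$$

These coordinates sum to one, so equality holds throughout. Hence $a_k=-u_k$ and $b_k=1/d$, which gives $\langle a_k,a_l\rangle=-1/d$ for $l\ne k$.

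It follows that $|\hat As|^2/\rho^2\to\frac Kd|s-\frac1K\mathbf 1|^2$ uniformly over probability vectors $s$. Since $\|\hat A\hat S\|_N=O_P(1)$ by (2.5), the weights converge as claimed. □

### 2.5. Shifted kernel-AA

As observed in [2], the loss depends on the data only through the Gram matrix. Kernel-AA minimizes $\frac1N\operatorname{tr}\big((I-CS)^\top\mathcal K(I-CS)\big)$ for a given matrix $\mathcal K$.

The preceding theorems suggest a choice of $\mathcal K$. With few observations the penalty $\tau\Psi$ is too strong. With many, too little prevents $C$ from concentrating on extreme points. We can set the strength of the penalty to a chosen value $\lambda$ by taking

$$\mathcal K=X^\top X+(\lambda N-\nu)I,\qquad\nu=\min\{|Xw|^2:\ w\perp\mathbf 1,\ |w|=1\}. \tag{2.18}$$

The columns of $I-CS$ are orthogonal to $\mathbf 1$. The resulting loss is therefore non-negative, convex in each of $C$ and $S$, and invariant under rigid motions of the data.

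**Theorem 4.** *Let $\delta=\sigma+\sigma^2\sqrt{M/N}$.*

*(a) Suppose $\delta\to0$, and choose $\lambda\to0$ with $\delta/\lambda\to0$. Then the minimizers of kernel-AA with (2.18) satisfy $\|\hat S-S^*\|_N\to0$ after relabeling. If also $\tau=O(\lambda)$, then $\operatorname{err}(X\hat C)\to0$.*

*(b) Suppose $\delta\not\to0$. Then no estimator recovers $S^*$ in this sense for every sequence of placements of $T$ in $\mathbb R^M$.*

*Proof.* (a) The matrix $Y^\top Y$ is positive semidefinite and has a null vector orthogonal to $\mathbf 1$. By (2.2), $\nu=\sigma^2M+O_P(\delta N)$. Hence $\mathcal K=Y^\top Y+\lambda N(I+H)$ with $\|H\|\to0$. By (2.11), the loss is a constant plus $J_\lambda+o_P(1)(\lambda+J_\lambda)$.

For every $\varepsilon>0$ we have $J_\lambda(C^\varepsilon,S^*)\le\varepsilon^2+O_P(\lambda)$. Therefore $J_\lambda(\hat C,\hat S)\to0$. The hull of $Y\hat C$ lies in $T$ and, as in (2.6), approaches every vertex. By Lemma 1(c), $Y\hat C\to V$ after relabeling. The weights then converge as in Theorem 1.

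We also have $\Psi(\hat C,\hat S)=o_P(1/\lambda)$, so (2.10) gives $N|\hat c_k|^2=o_P(1/\lambda)$. Thus

$$|\sigma G\hat c_k|\le\kappa\sqrt N|\hat c_k|=o_P\big((\sigma+\sqrt\tau)/\sqrt\lambda\big),$$

which tends to zero if $\tau=O(\lambda)$.

(b) Suppose such an estimator exists. Regard $Y$ as a $d\times N$ matrix. The estimator also succeeds for $X=UY+\sigma G$, where $U:\mathbb R^d\to\mathbb R^M$ is a uniformly random isometry. Along a subsequence, either $\sigma$ is bounded below, or $\sigma\to0$ and $\sigma^4M/N$ is bounded below.

In the first case, changing one column of $S^*$ changes the conditional law of $X$ by $O(\sigma^{-2})=O(1)$ in Kullback–Leibler divergence.

In the second case $\tau\to\infty$. Replace $U$ by a matrix $U'$ with i.i.d. $\mathcal N(0,1/M)$ entries. Couple the two by the polar decomposition $U'=U(U'^\top U')^{1/2}$. By (2.1), $\|(U'-U)Y\|_F/\sigma=O_P(\tau^{-1/2})\to0$. The joint law of $(S^*,X)$ thus changes by $o(1)$ in total variation, and the estimator still succeeds.

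Given $S^*$, the $M$ rows of $X$ are now independent centered Gaussians with covariance $\Sigma=\sigma^2I+Y^\top Y/M$. Changing one column of $S^*$ gives a covariance $\Sigma'$ with $\|\Sigma-\Sigma'\|_F\lesssim\sqrt N/M$. The symmetrized divergence is

$$\tfrac M2\operatorname{tr}\big((\Sigma-\Sigma')\Sigma^{-1}(\Sigma-\Sigma')\Sigma'^{-1}\big)\le\frac{M\|\Sigma-\Sigma'\|_F^2}{2\sigma^4}\lesssim\frac N{\sigma^4M}=O(1).$$

In both cases the divergence is bounded. Two laws at divergence $\alpha$ cannot be tested with error probabilities summing to less than $\frac12e^{-\alpha}$ [17, Chapter 2]. Apply this to two independent draws of $s_n^*$. It follows that every estimate of $s_n^*$ from $X$ and the other columns of $S^*$ has mean squared error bounded below, uniformly in $n$ and $N$.

On the other hand, project the columns of the supposed estimator onto the probability simplex. Choose the relabeling that best fits the other $N-1$ columns, and output the $n$th column. Distinct relabelings of $S^*$ are whp a fixed distance apart in $\|\cdot\|_N$, so whp the choice is correct for all $n$. The mean squared error, averaged over $n$, then tends to zero. This is a contradiction. □

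## 3. RESULTS

We apply the theorems to four kinds of data.

**A fixed set of features:** Let $M$ and $\sigma>0$ be fixed. Then $\rho\to\infty$, and Theorem 3(c) shows that AA is inconsistent however small the noise. Noisy mixtures of the corners of any triangle produce an asymptotically equilateral triangle of radius $\sigma\sqrt{2\log N}$. Nearly all observations are then described as almost equal mixtures of its corners. The divergence is slow. For the dimensions of the tomography data in [2], $M=40$ and $N=157244$, the leading term of the overshoot is about $4\sigma$.

**Many informative features:** Suppose each feature has noise of fixed variance and the size of the simplex grows as $\sqrt M$. After rescaling, $\sigma^2$ is of order $1/M$, and each noise vector is comparable in length to the whole simplex. Nevertheless, Theorem 1 shows that AA is consistent exactly when $\log N=o(M)$. If in addition all $p_k>0$ and $N/M\to\infty$, then discarding all but $M$ observations reduces the error by a factor of order $\sqrt{\log(N/M)}$.

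**Many uninformative features:** Let $\sigma\to0$ and $\sigma^4M\ll N\ll\sigma^2M$. By Theorem 2(b), AA returns asymptotically hard assignments, even if no observation is pure. By Theorem 4(a), the same optimization with the kernel (2.18) returns the true mixing weights.

**Equidistant profiles:** Let $T$ be regular, centered at the origin, with circumradius $r$. Let $\sigma\to0$ and $\rho\to\rho_0\in(0,\infty)$. A simplex of margin $t$ in $T+\rho_0B$ lies between the balls of radii $r/d+t$ and $r+\rho_0$. The computation in Step 6 shows that $t\le\rho_0/d$, with equality only if all vertices lie on the outer sphere. The only points of $T+\rho_0B$ on that sphere are the $(1+\rho_0/r)v_k$, and they attain equality. Theorem 3(a) and (2.5) therefore give, after relabeling,

$$\hat a_k-\Big(1+\frac{\rho_0}r\Big)v_k\to0,\qquad\Big\|\hat S-\frac{rS^*+\rho_0K^{-1}\mathbf 1\mathbf 1^\top}{r+\rho_0}\Big\|_N\to0,$$

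whatever the law of the weights.

## 4. DISCUSSION

We have given a necessary and sufficient condition for AA to recover the profiles in the Gaussian mixing model. Its place between clustering and low rank approximation depends on the sample size. Noise outside the signal subspace forces each archetype to average many observations, which pulls it inward. Noise inside the subspace pushes it outward. The profiles are recovered exactly when both effects vanish, and a shift of the diagonal controls their balance.

The results concern global minimizers, a fixed simplex and white Gaussian noise. They do not show that a particular algorithm reaches a global minimizer. When $N$ and $M$ are proportional, we have determined the order of the error inside the window but not its constant. That constant, the dependence on a growing number of archetypes, and the choice of $\lambda$ in finite samples remain open.

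## 5. REFERENCES

[1] A. Cutler and L. Breiman, "Archetypal analysis," *Technometrics*, vol. 36, pp. 338–347, 1994.

[2] M. Mørup and L. K. Hansen, "Archetypal analysis for machine learning," in *IEEE International Workshop on Machine Learning for Signal Processing*, 2010.

[3] A. Alcacer, I. Epifanio, S. Mair, and M. Mørup, "A survey on archetypal analysis," arXiv:2504.12392, 2025.

[4] B. Osting, D. Wang, Y. Xu, and D. Zosso, "Consistency of archetypal analysis," *SIAM Journal on Mathematics of Data Science*, vol. 3, pp. 1–30, 2021.

[5] H. Javadi and A. Montanari, "Nonnegative matrix factorization via archetypal analysis," *Journal of the American Statistical Association*, vol. 115, pp. 896–907, 2020.

[6] N. Gillis and S. A. Vavasis, "Fast and robust recursive algorithms for separable nonnegative matrix factorization," *IEEE Transactions on Pattern Analysis and Machine Intelligence*, vol. 36, pp. 698–714, 2014.

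[7] C. Bhattacharyya and R. Kannan, "Finding a latent k-simplex in O\*(k·nnz(data)) time via subset smoothing," in *ACM-SIAM Symposium on Discrete Algorithms*, 2020.

[8] J. Jin, Z. T. Ke, G. Moryoussef, J. Tang, and J. Wang, "Improved algorithm and bounds for successive projection," in *International Conference on Learning Representations*, 2024.

[9] P. Hall, J. S. Marron, and A. Neeman, "Geometric representation of high dimension, low sample size data," *Journal of the Royal Statistical Society B*, vol. 67, pp. 427–444, 2005.

[10] M. Ndaoud, "Sharp optimal recovery in the two component Gaussian mixture model," *Annals of Statistics*, vol. 50, pp. 2096–2126, 2022.

[11] J. Peng and Y. Wei, "Approximating K-means-type clustering via semidefinite programming," *SIAM Journal on Optimization*, vol. 18, pp. 186–205, 2007.

[12] C. Ding, T. Li, and M. I. Jordan, "Convex and semi-nonnegative matrix factorizations," *IEEE Transactions on Pattern Analysis and Machine Intelligence*, vol. 32, pp. 45–55, 2010.

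[13] E. D. Gluskin, "Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces," *Mathematics of the USSR-Sbornik*, vol. 64, pp. 85–96, 1989.

[14] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1, pp. 317–366, North-Holland, 2001.

[15] E. J. Candès, J. Romberg, and T. Tao, "Stable signal recovery from incomplete and inaccurate measurements," *Communications on Pure and Applied Mathematics*, vol. 59, pp. 1207–1223, 2006.

[16] S. Boucheron, O. Bousquet, and G. Lugosi, "Theory of classification: a survey of some recent advances," *ESAIM: Probability and Statistics*, vol. 9, pp. 323–375, 2005.

[17] A. B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, 2009.
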